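\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Lhat}{\widehat{\mathcal{L}}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\title{A Short Proof of the Task-Eluder Bound\\ for Lifelong Representation Learning}
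\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lifelong learner receives tasks one after another and tries to reuse a representation that they share. Wang, Zhang and Vinayak showed that it suffices to run multi-task empirical risk minimization (ERM) whenever a few-shot test fails, and that this happens $\Ocal(\Xi)$ times, where $\Xi$ is the \emph{task-eluder dimension}. Their proof builds on Baxter's generalization theory for multi-task learning. We give a short proof from first principles, for the same algorithm and with the same sample and memory bounds. It consists of one exponential-moment estimate and one invariant of the algorithm. It bounds the number of multi-task ERM calls by $3\Xi$, and an example shows that the factor $3$ cannot be lowered.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When related tasks depend on the data through a common representation, the cost of learning that representation can be divided among them. \citet{baxter2000} quantified the saving in multi-task learning, where all tasks are present from the start. In lifelong learning, each task has to be solved before the next one is seen. \citet{balcan2015} and \citet{cao2022} obtained guarantees in this regime for particular function classes and noiseless labels.

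\citet{wang2026} extended the theory to general function classes and noisy labels. Their learner tries its current representation on a small sample from each new task. Only when this test fails does it store a large sample and refit the representation by multi-task empirical risk minimization (ERM). Their main theorem says that every task is solved to excess risk $\epsilon$, while the number of refits is at most proportional to the task-eluder dimension $\Xi$, however long the sequence of tasks may be.

Their proof has two layers. The lower layer is imported from \citet[Corollary~19 and Theorem~6]{baxter2000}. It is a uniform convergence theorem for a fixed set of tasks, which rests on a relative-deviation inequality and a capacity bound for product classes. The upper layer applies this theorem to subsets of tasks, bounds the algorithm's doubling parameter by contradiction, and adds up the costs of the phases through three geometric series.

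We keep the plan of \citet{wang2026}, namely uniform convergence followed by an eluder count, and shorten both layers.
\begin{enumerate}[leftmargin=*]
\item We import no generalization theorem. The set of stored tasks is treated as part of the hypothesis, and a single exponential moment controls the stored set, the representation and the prediction layers together (Section~\ref{sec:lemma}). The only analytic facts needed are the inequalities of Jensen and Markov and $\cosh u\le e^{u^2/2}$.

\item We deduce all resource bounds (Section~\ref{sec:main}) from one invariant: \emph{a test can fail only while at most $\Xi$ tasks are stored}. There is no summation over phases, because the doubling parameter plus the number of stored tasks rises by exactly one at each refit.

\item We show that the resulting bound of $3\Xi$ refits is attained up to an additive $3$ (Section~\ref{sec:example}).
\end{enumerate}
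The entire proof of the main theorem is in Appendix~\ref{app:main}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$. Logarithms are natural, and $\epsilon,\delta\in(0,1)$ are fixed throughout.

\subsection{Problem formulation}

The setting is that of \citet{wang2026}. We are given a class $\Hcal$ of representations $h:\Xcal\to\Zcal$, a class $\Fcal$ of prediction layers $f:\Zcal\to\RR$, and a loss $\ell:\RR\times\Ycal\to[0,1]$. A predictor $p:\Xcal\to\RR$ has risk $\Lcal_P(p)=\EE_{(x,y)\sim P}\,\ell(p(x),y)$. Its average loss on a sample $S$ is denoted by $\Lhat_S(p)$. As in that work, the classes are permissible in the sense of \citet[Appendix~D]{baxter2000}. This is the usual condition that makes the suprema below measurable.

A probabilistic model assigns to each $p=f\circ h$ a distribution $P_p$ on $\Xcal\times\Ycal$. These distributions have a common marginal on $\Xcal$, and $p$ is Bayes optimal for $P_p$. Excess risks are therefore nonnegative:
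\[
\Delta(p'\mid p):=\Lcal_{P_p}(p')-\Lcal_{P_p}(p)\ge0 .
\]
The tasks form an arbitrary fixed sequence of distributions $\Pcal_1,\dots,\Pcal_T$, with $T\ge2$, subject to two assumptions.

\begin{assumption}[Well-specified model]
\label{as:model}
We have $\Pcal_t=P_{f_t^*\circ h^*}$, where $f_t^*\in\Fcal$ and the representation $h^*\in\Hcal$ is the same for all $t$.
\end{assumption}

\begin{assumption}[Known noise levels]
\label{as:noise}
The optimal risks $\kappa_t=\Lcal_{\Pcal_t}(f_t^*\circ h^*)$ are given to the learner.
\end{assumption}

\paragraph{Lifelong learning.} During task $t$, the learner may draw i.i.d.\ examples from $\Pcal_t$. Before moving on, it must output a predictor $p$ with $\Delta_t(p):=\Lcal_{\Pcal_t}(p)-\kappa_t\le\epsilon$. We count the examples it draws and the examples it stores.

\subsection{Background: capacities of $\Hcal$ and $\Fcal$}

For $f\in\Fcal$, put $f_\ell(z,y)=\ell(f(z),y)$. Distributions $Q$ on $\Zcal\times\Ycal$ and $P$ on $\Xcal\times\Ycal$ define the pseudo-metrics
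\[
d_Q(f_\ell,f'_\ell)=\EE_Q|f_\ell-f'_\ell|,
\qquad
d_P(h,h')=\EE_P\sup_{f\in\Fcal}\big|f_\ell(h(x),y)-f_\ell(h'(x),y)\big| .
\]
Following \citet{baxter2000}, the capacity $\Ccal(\Fcal,\alpha)$ is the supremum over $Q$ of the size of a smallest $\alpha$-cover of $\{f_\ell:f\in\Fcal\}$ under $d_Q$. Likewise, $\Ccal(\Hcal,\alpha)$ is the supremum over $P$ of the size of a smallest $\alpha$-cover of $\Hcal$ under $d_P$. Both are nonincreasing in $\alpha$. By clipping, we may take the functions in a cover of $\{f_\ell\}$ to have values in $[0,1]$.

\section{Algorithm and complexity measure}
\label{sec:algorithm}

The algorithm and the definitions in this section are due to \citet{wang2026}.

\subsection{Algorithm}

The learner holds a representation $\hat h$, a \emph{budget} $N$, and a memory containing one sample $S_s$ for each task $s$ in a set $I$. We write $n=|I|$.

\begin{algo}
\label{alg}
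Start with an empty memory and $N=N_0$. Here $N_0=1$, or $N_0$ is the task-eluder dimension if that is known. For $t=1,\dots,T$:
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Test} (skipped when $t=1$). Draw $\tilde S_t\sim\Pcal_t^{\tilde m}$, and let $\tilde f$ minimize $\Lhat_{\tilde S_t}(f\circ\hat h)$ over $\Fcal$. If the minimum is at most $\kappa_t+\frac34\epsilon$, the test \emph{passes}: output $\tilde f\circ\hat h$ and go to the next task. Otherwise the test \emph{fails}.

\item \textbf{Update.} If $n=N$, empty the memory and double $N$. Draw $S_t\sim\Pcal_t^{m_N}$, store it, and add $t$ to $I$. Solve the multi-task ERM problem
\[
\big(\hat h,(\hat f_s)_{s\in I}\big)\in\operatorname*{arg\,min}_{h\in\Hcal,\ (f_s)\in\Fcal^I}\ \sum_{s\in I}\Lhat_{S_s}(f_s\circ h),
\]
and output $\hat f_t\circ\hat h$.
\end{enumerate}
\end{algo}

\noindent The algorithm presupposes that the minimizers exist. Ties may be broken by any rule.

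\subsection{The task-eluder dimension}

\begin{definition}[$\epsilon$-independence]
\label{def:indep}
The pair $(h,f_n)$ is \emph{$\epsilon$-independent} of $(h,f_1),\dots,(h,f_{n-1})$ if some $h'\in\Hcal$, called a \emph{witness}, and some $f'_1,\dots,f'_{n-1}\in\Fcal$ satisfy
\[
\sum_{i<n}\Delta(f'_i\circ h'\mid f_i\circ h)\le\epsilon
\qquad\text{and}\qquad
\Delta(f'\circ h'\mid f_n\circ h)>\frac\epsilon2\quad\text{for every }f'\in\Fcal .
\]
\end{definition}

\begin{definition}[Task-eluder dimension]
Call a sequence $(h,f_1),\dots,(h,f_n)$ \emph{independent} if each pair is $\epsilon$-independent of the earlier ones. The dimension $\dim(\Hcal,\Fcal,\epsilon)$ is the supremum of the lengths of independent sequences, over all $h\in\Hcal$.
\end{definition}

\section{Theoretical guarantees}
\label{sec:guarantees}

We first state the one probabilistic estimate that we need (Section~\ref{sec:lemma}), and then the main theorem (Section~\ref{sec:main}). Both are proved in Appendix~\ref{app:main}.

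\subsection{Key lemma: the stored set as part of the hypothesis}
\label{sec:lemma}

The data determine which tasks are stored, just as they determine $\hat h$. We therefore bundle these choices. A \emph{fit} is a tuple $g=(I,h,(f_t)_{t\in I})$ with $\emptyset\ne I\subseteq[T]$, $h\in\Hcal$ and $f_t\in\Fcal$. Its \emph{size} is $|I|$. Given samples $S=(S_1,\dots,S_T)$, set
\[
\Lcal(g)=\sum_{t\in I}\Lcal_{\Pcal_t}(f_t\circ h),
\qquad
\Lhat_S(g)=\sum_{t\in I}\Lhat_{S_t}(f_t\circ h).
\]
We call $S$ \emph{$N$-accurate} if $|\Lcal(g)-\Lhat_S(g)|\le\epsilon/4$ for every fit $g$ of size at most $N$. Let $B_N\le T^N$ be the number of nonempty subsets of $[T]$ with at most $N$ elements.

\begin{lemma}
\label{lem:key}
Let $T,N,m\ge1$, let $\Pcal_1,\dots,\Pcal_T$ be any distributions, and draw $S_t\sim\Pcal_t^m$ independently. Then
\[
\Pr(S\text{ is not $N$-accurate})\le 2K\exp\Big(-\frac{m\epsilon^2}{64N}\Big),
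\qquad\text{where}\quad
K=B_N\,\Ccal\Big(\Hcal,\frac{\epsilon}{64N}\Big)\,\Ccal\Big(\Fcal,\frac{\epsilon}{64N}\Big)^{N}.
\]
\end{lemma}

The three factors of $K$ count the ways to name the tasks, to round the representation, and to round the prediction layers.

\subsection{Main result}
\label{sec:main}

The following is the main theorem of \citet{wang2026}, with explicit constants.

\begin{theorem}
\label{thm:main}
Suppose that Assumptions~\ref{as:model} and~\ref{as:noise} hold, that $\Xi=\dim(\Hcal,\Fcal,\epsilon)$ satisfies $1\le\Xi<\infty$, and that both capacities are finite at scale $\epsilon/(128\Xi)$.\footnote{The original statement also divides by $\Xi$. If the dimension is $0$, our statement and proof hold with $\Xi=1$.} Run Algorithm~\ref{alg} with any sample sizes such that
\begin{align*}
m_N&\ge\frac{64N}{\epsilon^2}\Big[\log\Ccal\Big(\Hcal,\frac{\epsilon}{64N}\Big)+N\log\Ccal\Big(\Fcal,\frac{\epsilon}{64N}\Big)+\log\frac{4TB_N}{\delta}\Big]\qquad(N\le2\Xi),\\
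\tilde m&\ge\frac{64}{\epsilon^2}\Big[\log\Ccal\Big(\Fcal,\frac{\epsilon}{64}\Big)+\log\frac{4T}{\delta}\Big],
\end{align*}
and let $M=\max_{N\le2\Xi}m_N$. With probability at least $1-\delta$, all of the following hold:
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=2pt]
\item[-] each of the $T$ predictors has excess risk at most $\epsilon$;
\item[-] there are at most $3\Xi$ calls to multi-task ERM, including the call on task $1$;
\item[-] at most $T\tilde m+3\Xi M$ examples are drawn, and the memory never holds more than $(\Xi+1)M$ examples.
\end{itemize}
\end{theorem}

Take the smallest admissible sample sizes and use $\log B_N\le N\log T$. The memory bound becomes
\[
\Ocal\bigg(\frac{\Xi^2}{\epsilon^2}\Big[\log\Ccal\Big(\Hcal,\frac{\epsilon}{128\Xi}\Big)+\Xi\Big(\log\Ccal\Big(\Fcal,\frac{\epsilon}{128\Xi}\Big)+\log T\Big)+\log\frac1\delta\Big]\bigg),
\]
and the sample bound is this quantity plus $\Ocal\big(\frac{T}{\epsilon^2}\big[\log\Ccal(\Fcal,\frac{\epsilon}{64})+\log\frac T\delta\big]\big)$. Since $\Ccal(\Fcal,\frac\epsilon{64})\le\Ccal(\Fcal,\frac\epsilon{128})$, these give the bounds of \citet{wang2026}. The terms in $\log T$ and $\log\frac1\delta$ also arise in their proof, where they are absorbed into $\tilde\Ocal$.

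\begin{remark}[Comparison with the original sample sizes]
Theorem~\ref{thm:main} also applies to the explicit sample sizes in Appendix~B.1 of the arXiv version of \citet{wang2026}. Their $\tilde m$ dominates ours term by term. Their $m_N$ has the factor $256$ in place of $64$, and $\log(16A_N\log T/\delta)$ in place of $\log(4TB_N/\delta)$, where $A_N=\sum_{i\ge0:\,2^i\le N}\binom{T}{2^i}\ge T$. A set with size in $[2^i,2^{i+1})$ is a union of two sets of size $2^i$, so $B_N\le A_N^2$. Hence $4TB_N/\delta\le(16A_N\log T/\delta)^4$, and their $m_N$ is admissible.
\end{remark}

\section{Example}
\label{sec:example}

The next result shows that the count of ERM calls in Theorem~\ref{thm:main} is nearly exact. It is not used to prove the theorem, and its proof is in Appendix~\ref{app:example}.

\begin{proposition}
\label{prop:tight}
Let $k=2^b+1$ for an integer $b\ge0$, and let $T\ge3k-3$. There are an instance with $\Xi=k$ and a tie-breaking rule for which Algorithm~\ref{alg}, started from $N_0=1$, always makes at least $3\Xi-3$ updates.
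\end{proposition}

\begin{remark}
The main theorem of \citet{wang2026} asserts $\Ocal(\Xi)$ calls, and its restatement in the appendix of the arXiv version gives the explicit value $2\Xi$. For $N_0=1$, that constant has to be raised. With $k=9$, our example makes $24$ updates, and $19$ of them involve at least two tasks. For $N_0=\Xi$, our proof does give at most $2\Xi$ calls after task $1$.
\end{remark}

\section{Related work}
\label{sec:related}

The closest work is \citet{wang2026}, whose proof is the only earlier one of which we are aware. Two ideas in our argument are theirs: the representation that fails a test serves as a witness of independence, and the data-dependent memory is handled by paying for every possible set of stored tasks. Their dimension adapts the eluder dimension of \citet{russo2013}. Earlier lifelong learners with a guarantee on every task include those of \citet{balcan2015}, \citet{pentina2016} and \citet{cao2022}. \citet{duong2026} study lifelong representation learning in linear bandits, with regret as the objective.

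Lemma~\ref{lem:key} takes the place of the multi-task bound of \citet{baxter2000}, and its ingredients are classical. Rounding the representation first and the prediction layers second is Baxter's construction, which builds on \citet{haussler1992}. The ghost sample goes back to \citet{vapnik1971}, and its use inside a convex function is standard \citep[Section~2.3]{vaart1996}. Bounding a finite maximum through exponential moments is the method of \citet{hoeffding1963} and \citet{massart2000}. Counting an index set as part of a hypothesis is familiar from sample compression \citep{littlestone1986}. Our contribution is to arrange these steps into one direct computation. \citet{maurer2016} give a different approach to multi-task bounds, based on Gaussian complexities.

\section{Discussion and future work}
\label{sec:discussion}

The proof leaves room for optimization error. It bounds the total excess risk after an update by $\epsilon/2$, but uses only the bound $\epsilon$. Theorem~\ref{thm:main} therefore remains true if each update minimizes its summed empirical risk only to within $\epsilon/2$.

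Like the original proof, ours treats the task sequence as fixed before any data are drawn, and this is what limits the possible stored sets to $B_N$. We do not know whether the same sample bounds hold when each task may be chosen after seeing the learner's earlier outputs.

\begin{thebibliography}{99}

\bibitem[Balcan et~al.(2015)]{balcan2015}
M.-F. Balcan, A.~Blum, and S.~Vempala.
Efficient representations for lifelong learning and autoencoding.
In \emph{Conference on Learning Theory}, 2015.

\bibitem[Baxter(2000)]{baxter2000}
J.~Baxter.
A model of inductive bias learning.
\emph{Journal of Artificial Intelligence Research}, 12:149--198, 2000.

\bibitem[Cao et~al.(2022)]{cao2022}
X.~Cao, W.~Liu, and S.~Vempala.
Provable lifelong learning of representations.
In \emph{Artificial Intelligence and Statistics}, PMLR 151:6334--6356, 2022.

\bibitem[Duong et~al.(2026)]{duong2026}
T.~Duong, Z.~Wang, and C.~Zhang.
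Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity.
arXiv:2612.02637, 2026.

\bibitem[Haussler(1992)]{haussler1992}
D.~Haussler.
Decision theoretic generalizations of the PAC model for neural net and other learning applications.
\emph{Information and Computation}, 100(1):78--150, 1992.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Littlestone and Warmuth(1986)]{littlestone1986}
N.~Littlestone and M.~Warmuth.
Relating data compression and learnability.
Technical report, University of California, Santa Cruz, 1986.

\bibitem[Massart(2000)]{massart2000}
P.~Massart.
Some applications of concentration inequalities to statistics.
\emph{Annales de la Facult\'e des Sciences de Toulouse}, 9(2):245--303, 2000.

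\bibitem[Maurer et~al.(2016)]{maurer2016}
A.~Maurer, M.~Pontil, and B.~Romera-Paredes.
The benefit of multitask representation learning.
\emph{Journal of Machine Learning Research}, 17(81):1--32, 2016.

\bibitem[Pentina and Urner(2016)]{pentina2016}
A.~Pentina and R.~Urner.
Lifelong learning with weighted majority votes.
In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem[Russo and Van~Roy(2013)]{russo2013}
D.~Russo and B.~Van~Roy.
Eluder dimension and the sample complexity of optimistic exploration.
In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem[van~der Vaart and Wellner(1996)]{vaart1996}
A.~W. van~der Vaart and J.~A. Wellner.
\emph{Weak Convergence and Empirical Processes}.
Springer, 1996.

\bibitem[Vapnik and Chervonenkis(1971)]{vapnik1971}
V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities.
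\emph{Theory of Probability and its Applications}, 16(2):264--280, 1971.

\bibitem[Wang et~al.(2026)]{wang2026}
Z.~Wang, C.~Zhang, and R.~Korlakai Vinayak.
Bridging lifelong and multi-task representation learning: An algorithm and a complexity measure.
In \emph{Algorithmic Learning Theory}, PMLR 313, 2026.
Our comparisons refer to the arXiv version, arXiv:2511.01847, November 2025.

\end{thebibliography}

\appendix

\section{Supplementary material for Section~\ref{sec:guarantees}}
\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

For the analysis, halt the run if the budget is about to exceed $2\Xi$. We will see that this does not occur on the clean event.

\paragraph{Clean event.}
The budget lies among the $T$ values $N_0,2N_0,\dots,2^{T-1}N_0$. For each such $N\le2\Xi$, draw independent samples $S^N_t\sim\Pcal_t^{m_N}$, $t\in[T]$, in advance. Reveal $S^N_t$ only if the learner updates at task $t$ with budget $N$. This does not change the law of the run. By Lemma~\ref{lem:key}, each array $S^N$ is $N$-accurate except with probability $\delta/(2T)$.

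Each test sample is fresh. Condition on the past and apply Lemma~\ref{lem:key} with a single task, $N=1$ and the class $\{\hat h\}$, so that $K=\Ccal(\Fcal,\epsilon/64)$. Except with probability $\delta/(2T)$, the test sample estimates the risk of every $f\circ\hat h$ to within $\epsilon/4$.

With probability at least $1-\delta$, none of these at most $2T$ exceptions occurs. We assume this from now on.

\paragraph{Correctness.}
A test that passes outputs a predictor of risk at most $\kappa_t+\frac34\epsilon+\frac14\epsilon$, as required. A test that fails certifies that
\begin{equation}
\label{eq:fail}
\Delta_t(f\circ\hat h)>\tfrac34\epsilon-\tfrac14\epsilon=\tfrac12\epsilon\qquad\text{for every }f\in\Fcal .
\end{equation}
At an update with budget $N$, the memory consists of at most $N$ samples, all from $S^N$. Let $\hat g$ be the fit returned by ERM, and let $g^*=(I,h^*,(f^*_s)_{s\in I})$. Then
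\begin{equation}
\label{eq:update}
\sum_{s\in I}\Delta_s(\hat f_s\circ\hat h)=\Lcal(\hat g)-\Lcal(g^*)\le\Lhat_{S^N}(\hat g)-\Lhat_{S^N}(g^*)+\tfrac12\epsilon\le\tfrac12\epsilon .
\end{equation}
The summands are nonnegative, so the output of an update also has excess risk at most $\epsilon$.

\paragraph{A test can fail only while $n\le\Xi$.}
Suppose that a test fails at task $t_{n+1}$ while the tasks $t_1<\dots<t_n$ are stored. For each $2\le i\le n+1$, the representation tested at $t_i$ was fitted to $t_1,\dots,t_{i-1}$ and then failed. By \eqref{eq:fail}, and by \eqref{eq:update} with the summand for $t_1$ dropped, it witnesses that $(h^*,f^*_{t_i})$ is $\epsilon$-independent of the pairs $(h^*,f^*_{t_j})$ with $2\le j<i$. So $t_2,\dots,t_{n+1}$ give an independent sequence of length $n$, and $n\le\Xi$.

\paragraph{Number of updates, samples and memory.}
It follows that $n\le\Xi+1$ at all times, and that the budget doubles only from a value $N=n\le\Xi$. Hence $N\le2\Xi$ throughout, and the run is never halted.

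An update changes $(N,n)$ to $(N,n+1)$ if $n<N$, and to $(2N,1)$ if $n=N$. In both cases $N+n$ rises by exactly one. This sum starts at $N_0$ and never exceeds $3\Xi+1$, so there are at most $3\Xi+1-N_0\le3\Xi$ updates. Each update draws at most $M$ examples, each test draws $\tilde m$, and at most $\Xi+1$ samples are stored at once. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

We may assume $K<\infty$. Put $\alpha=\epsilon/(64N)$, $\lambda=m\epsilon/(8N)$ and $D=\sup_g|\Lcal(g)-\Lhat_S(g)|$. All suprema are over fits of size at most $N$.

\paragraph{Symmetrization.}
Write $S_t=(u_{tj})_{j\le m}$. Let $S'=(u'_{tj})$ be an independent copy of $S$, and let $\sigma_{tj}$ be independent uniform signs. A fit $g$ has loss functions $g_t(x,y)=\ell(f_t(h(x)),y)$ for $t\in I$. For these, or for any other family $(g_t)_{t\in I}$ of $[0,1]$-valued functions, let
\[
R(g)=\frac1m\sum_{t\in I}\sum_{j=1}^m\sigma_{tj}\big(g_t(u'_{tj})-g_t(u_{tj})\big).
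\]
Then
\begin{equation}
\label{eq:sym}
\EE\,e^{\lambda D}\le\EE\,e^{\lambda\sup_g|\Lhat_{S'}(g)-\Lhat_S(g)|}=\EE\,e^{\lambda\sup_g|R(g)|}.
\end{equation}
The first step is Jensen's inequality, since $\Lcal(g)=\EE\,\Lhat_{S'}(g)$. The second holds because swapping $u_{tj}$ and $u'_{tj}$ wherever $\sigma_{tj}=-1$ preserves the law of $(S,S')$.

\paragraph{Rounding.}
Fix $S$ and $S'$, and let $Q_t$ be the empirical distribution of the $2m$ examples in $S_t$ and $S'_t$. Round a fit $g$ in three steps, using one fixed smallest $\alpha$-cover for each distribution.
\begin{enumerate}[leftmargin=*,itemsep=0pt,topsep=2pt]
\item Keep the set $I$.
\item Replace $h$ by a nearest point $\bar h$ of the cover of $\Hcal$ for the mixture $\frac1{|I|}\sum_{t\in I}Q_t$.
\item For each $t\in I$, replace $(f_t)_\ell$ by a nearest point $\phi_t$ of the cover of $\{f_\ell\}$ for the law of $(\bar h(x),y)$ under $Q_t$.
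\end{enumerate}
Set $\bar g_t(x,y)=\phi_t(\bar h(x),y)$. Given the earlier steps, the three steps have at most $B_N$, $\Ccal(\Hcal,\alpha)$ and $\Ccal(\Fcal,\alpha)^N$ outcomes, respectively. So $\bar g$ ranges over a set $G$ of at most $K$ families, and $G$ does not depend on the signs. Steps 2 and 3 each move the loss functions by at most $|I|\alpha$ in the distance $\sum_{t\in I}\EE_{Q_t}|\cdot|$. Therefore
\[
|R(g)-R(\bar g)|\le2\sum_{t\in I}\EE_{Q_t}|g_t-\bar g_t|\le4N\alpha=\frac{\epsilon}{16}.
\]

\paragraph{Exponential moment.}
Each $R(\bar g)$ is a sum of at most $Nm$ independent signs with coefficients in $[-\frac1m,\frac1m]$. Hence
\[
\EE_\sigma\,e^{\pm\lambda R(\bar g)}\le\cosh(\lambda/m)^{Nm}\le e^{N\lambda^2/(2m)}=e^{\lambda\epsilon/16},
\]
and so
\[
\EE_\sigma\,e^{\lambda\sup_g|R(g)|}\le e^{\lambda\epsilon/16}\sum_{\bar g\in G}\EE_\sigma\big[e^{\lambda R(\bar g)}+e^{-\lambda R(\bar g)}\big]\le2Ke^{\lambda\epsilon/8}.
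\]
This holds for every $(S,S')$. By \eqref{eq:sym} and Markov's inequality,
\[
\Pr(D>\epsilon/4)\le2Ke^{-\lambda\epsilon/8}=2Ke^{-m\epsilon^2/(64N)},
\]
as claimed. \qed

\section{Supplementary material for Section~\ref{sec:example}}
\label{app:example}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $\Xcal$ be a single point, so that a representation is just a vector in $\Zcal=\RR^k$. Take $\Ycal=\{0,\dots,k\}$, noiseless labels and the $0$-$1$ loss. Let $\Fcal$ consist of the coordinate projections $\pi_1,\dots,\pi_k$. Let $\Hcal=\{h_0,\dots,h_k\}$, where $h_0=(1,\dots,k)$, and $h_j$ is $h_0$ with its $j$th coordinate set to $0$. Thus $h_j$ can produce every label in $[k]$ except $j$.

Every excess risk is $0$ or $1$. Since $\epsilon<1$, a witness must fit all earlier pairs exactly, so no projection occurs twice in an independent sequence. On the other hand, $(h_0,\pi_1),\dots,(h_0,\pi_k)$ is independent, with witnesses $h_1,\dots,h_k$. Hence $\Xi=k$.

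Take $h^*=h_0$, and let the labels of the tasks cycle through $1,\dots,k$. Suppose that every task so far has caused an update, so that the memory holds the last $n$ tasks. If $n<k$, the next label $j$ in the cycle is not in the memory. Then $h_j$ attains empirical risk $0$, and we break the tie in its favor. The next test has minimum empirical risk $1$ and fails.

Updates therefore continue until $n=k$. This first happens with budget $N=2^{b+1}=2k-2$. Since $N+n$ starts at $1$ and rises by one at each update, the number of updates by then is $N+n-1=3k-3$.
\end{proof}

\end{document}
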